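# Trading Over-confidence for Under-confidence in Sequential Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier can be miscalibrated in two directions, and remedies for over-confidence tend to cause under-confidence. Dual focal loss was designed to balance the two, which raises the question of what balance any method can reach. We study this question in the sequential model, where a randomized calibrator attaches a confidence to each of $T$ predictions and an adaptive adversary decides which predictions are correct. We split the cumulative $\ell_1$ calibration error into its over-confident and under-confident parts, and require the first to be at most $L$ in expectation. For every $L$ between an absolute constant and $T^{1/3}$, we prove that the smallest achievable expected under-confidence is $\Theta(T\log L/L)$. Beyond this point the law changes. For $L=T^{1/3+\epsilon}$, with $\epsilon$ small and fixed and $T$ large, the optimum is $T^{2/3-\Theta(\epsilon/\log(1/\epsilon))}$. Thus over-confidence with exponent $1/3$ is the exact threshold for breaking the classical $T^{2/3}$ barrier. The upper bounds are attained by explicit calibrators, and we also bound their Brier regret against the network's own confidences.

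## 1. Introduction

A system that acts on the predictions of a classifier needs to know how often they are correct. Deep networks tend to overstate this probability (Guo et al., 2017). Understating it is also costly, but in a different way. An over-confident model causes unsafe decisions, while an under-confident model causes needless deferrals. A user may therefore want a much tighter limit on one error than on the other.

Work on training losses repeatedly finds that the two errors are linked. Focal loss reduces over-confidence (Mukhoti et al., 2020), but its risk minimizer can be under-confident (Charoenphakdee et al., 2021). Tao, Dong and Xu (2023) identify this trade-off as the main obstacle in loss design. Their dual focal loss uses a second logit, with the aim of shrinking the under-confident region without enlarging the over-confident one. Their analysis compares two particular losses. It leaves open whether the trade-off constrains every method, and at what rate one error must be exchanged for the other.

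We address this question in the sequential model of Foster and Vohra (1998), which places no assumption on the data and no restriction on how confidences are computed. The theory of this model has concentrated on the sum of the two errors. The classical bound on the sum is $O(T^{2/3})$, and Dagan et al. (2025) were the first to improve its exponent. They also proved that the sum can be forced to be $\Omega(T^{0.54389})$. A bound on the sum can therefore never certify over-confidence below that level. We show that much smaller over-confidence is possible, and we determine its price.

This paper makes three contributions. **(1)** For every over-confidence budget $L$ between an absolute constant and $T^{1/3}$, we determine the optimal under-confidence up to constant factors: it is $\Theta(T\log L/L)$. **(2)** We construct a dual grid calibrator that breaks the $T^{2/3}$ barrier with over-confidence only $T^{1/3+\epsilon}$, for any fixed $\epsilon>0$. This strengthens the qualitative theorem of Dagan et al., and the proof is self-contained. **(3)** For small $\epsilon$, we prove that the resulting gain in the exponent has exact order $\epsilon/\log(1/\epsilon)$.

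These are worst-case results for sequential prediction. They do not describe batch training on i.i.d. data, and they do not determine the optimal exponent of the sum.

## 2. Related Work

Three lines of work bear on our question. The first modifies the training loss. Besides focal and dual focal loss, it includes inverse focal loss, which aims to retain information about sample hardness (Wang et al., 2021), and AdaFocal, which adjusts the focusing parameter according to the sign of the validation error (Ghosh et al., 2022). Komisarenko and Kull (2024) explain focal loss through under-confidence on the training data that offsets the generalization gap. Our calibrators also introduce deliberate under-confidence, in an amount that we can prove is of optimal order in the range of Theorem 1.

The second line recalibrates an existing predictor. Temperature scaling does so on held-out data (Guo et al., 2017). Online methods do so on arbitrary sequences while preserving predictive quality (Kuleshov and Ermon, 2017; Foster and Hart, 2023; Hu et al., 2026). We use the forecast hedging idea of Foster (1999) and Foster and Hart (2021) to remove the need to know the probability of the next outcome.

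The third line, which is closest to ours, studies minimax rates. Qiao and Valiant (2021) introduced early stopping, the sign-preservation game and its tensorization. Dagan et al. (2025) showed how a labeling strategy for this game lets a forecaster cancel earlier errors, and they gave oblivious lower bounds based on the probability that a sign survives. Zhang (2026) made the improved rate efficient, and Dai and Fishelson (2026) made its exponent explicit. Three recent preprints study the optimal exponent of the sum further (arXiv:2612.20611, 2612.26869, 2612.31356). The second of these also uses a count that multiplies under substitution, together with batches of $n^2$ outcomes.

We take cancellation, survival probabilities and substitution from this third line, and we are not aware of earlier bounds on the trade-off between the two signs. The labeler of Dagan et al. has a bias parameter, but its analysis does not cover the regime in which one sign is almost absent. Our labeler and the random sequence in Lemma 3 are new. The analysis of the labeler uses a fluctuation bound for averages, in the spirit of Jones et al. (1998) and Kalikow and Weiss (1999), and we prove the version we need.

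## 3. Methodology

### 3.1 Problem Formulation

**Sequential Calibration.** In each round $t=1,\dots,T$, a network announces a label and its own confidence $q_t\in[0,1]$. A randomized *calibrator* then reports a confidence $p_t\in[0,1]$. An adversary, who sees the past and the network's output but not $p_t$, chooses the true label. We write $y_t=1$ if the network is correct and $y_t=0$ otherwise. The calibrator knows $T$ and observes $y_t$ after each round. It may use any rule, including retraining with any loss followed by any post-hoc map.

**Over-confidence and Under-confidence.** Write $z_+=\max(z,0)$ and $z_-=\max(-z,0)$, and define

$$
B_t(p)=\sum_{s\le t:\,p_s=p}(p-y_s),\qquad O_t=\sum_p B_t(p)_+,\qquad U_t=\sum_p B_t(p)_-.
$$

Then $(O_T+U_T)/T$ is the expected calibration error with one bin per reported value. Merging bins cannot increase either part, so our upper bounds hold for every binning. The optimal trade-off is

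$$
\mathcal U(T,L)=\inf\Big\{\sup\mathbb E\,U_T\;:\;\sup\mathbb E\,O_T\le L\Big\},
$$

where the infimum is over calibrators and each supremum is over adversaries. Replacing $(p_t,y_t)$ by $(1-p_t,1-y_t)$ exchanges the two errors, so every result below has a mirror image.

**Brier Regret.** A calibrator should not discard what the network knows about which samples are hard. We measure this by $\mathrm{Reg}_T=\sum_t[(p_t-y_t)^2-(q_t-y_t)^2]$.

### 3.2 Dual Grid Calibration

Fix an integer $N\ge2$, and put $w=1/N$ and $h=N\ln N$. A *routing rule* keeps at most $2N+2$ *accounts*, each with a value $v_a\in[0,1]$. It receives *targets* $\theta_t\in\{0,w,\dots,1\}$ one at a time and deterministically sends each to an account $a_t$. The *balance* of account $a$ is

$$
b_a=h+\sum_{t:\,a_t=a}(v_a-\theta_t).
$$

An account is *used* once it has received a target. Its initial balance $h$ is a debt that covers the random fluctuations of the outcomes. The debt is repaid by sending the account targets above its value, which creates under-confidence.

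**Choosing Targets.** Let

$$
Z_a=\sum_{t:\,a_t=a}(\theta_t-y_t-2w),\qquad Y=\sum_t(y_t-\theta_t-w),\qquad X=\sum_t\big[(\theta_t-y_t)^2-(q_t-y_t)^2-w\big],
$$

$$
\Phi=e^{8wY}+e^{wX}+\sum_a e^{8wZ_a}.
$$

In each round, the calibrator draws $\theta_t$ from a distribution under which $\Phi$ does not increase in expectation, for either value of $y_t$. It finds this distribution by solving an $(N+1)\times2$ matrix game. It then reports $p_t=(v_{a_t}-2w)_+$.

**Single Grid Rule.** There is one account for each value $0,w,\dots,1$. A target $\theta$ goes to the lowest account with value at most $\theta$ and positive balance. If there is none, it goes to the account of value $\theta$.

**Dual Grid Rule.** Let $n$ divide $N$. There are *coarse* accounts with values $0,1/n,\dots,1$ and separate *fine* accounts with values $0,w,\dots,1$. Coarse accounts are always *active*, and fine accounts start inactive. A target $\theta$ is routed by the first clause that applies, with ties broken in a fixed order.

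- **(R1)** If an active account has $v_a\le\theta$ and $b_a>0$, use the lowest such account.
- **(R2)** If a coarse account has $v_a>\theta$ and $b_a<-2$, use it.
- **(R3)** Otherwise the round is a *step*, with *cell* $x=\min(\lfloor n\theta\rfloor,n-1)$. The labeler below returns one of three labels.
  - DOWN: use the coarse account $x/n$.
  - UP: use the coarse account $(x+1)/n$.
  - FINE$(I)$, where $I$ is an interval of cells containing $x$: activate all fine accounts with values in $[(\min I)/n,\theta]$. Then apply (R1) if possible, and otherwise use the fine account of value $\theta$.

**The Labeler.** Its parameters are a power of two $\tau_0=2^{j_0}\in[2^8,T]$, a number $G\ge1$, and an integer $1\le k\le D$, where $D=\lfloor\log_2T\rfloor$. Put $\rho=1/\tau_0$. Number the steps $1,2,\dots$, let $x_s$ be the cell of step $s$, and put $x_u=0$ for $u\le0$. Define the recent rise and its speed by

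$$
m_s(\tau)=x_s-\min_{s-\tau\le u\le s}x_u,\qquad F_s(\tau)=\frac{m_s(\tau)}{\tau}+\rho.
$$

A *scale* is an integer $j\in[j_0,D]$. Step $s$ is *steady* at scale $j$ if $\max F_s(\tau)\le1.1\min F_s(\tau)$, with both extrema over integers $\tau\in[2^j,2^{j+3}]$. It is *slow* at scale $j$ if $m_s(2^j)\le10\rho2^j$. A *box* of scale $j$ is a product $Q\times I$, where $Q=((i-1)2^j,i2^j]$ is an interval of steps and $I=[i'2^{j-j_0},(i'+1)2^{j-j_0})$ is an interval of cells, for integers $i,i'$.

The label of step $s$ is given by the first case that applies.

1. If $s$ is unsteady at more than $k$ scales, the label is DOWN.
2. If $s$ is slow at no scale, the label is UP.
3. Let $j$ be the largest scale at which $s$ is slow, called its *level*. Let $Q\times I$ be the box of scale $j$ containing $(s,x_s)$. The label is FINE$(I)$ if this box contains at least $2^j/G$ of the points $(u,x_u)$ with $1\le u\le s$, and DOWN otherwise.

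In words, the rule rounds up during a steady rise, because a continuing rise lets (R1) cancel the over-confidence. It rounds down during irregular motion, which tends to be followed by a fall that lets (R2) cancel the under-confidence. It pays for the fine grid only where the targets linger.

## 4. Theoretical Evidence

### 4.1 From Balances to Calibration Errors

The choice of targets reduces the analysis to a deterministic question about balances.

**Lemma 1.** *Suppose that, for every sequence of $T$ targets, a routing rule ends with*

$$
\sum_{a\text{ used}}(b_a)_+\le A_+,\qquad \sum_{a\text{ used}}\big(h+(b_a)_-\big)\le A_-,\qquad \sum_t|v_{a_t}-\theta_t|\le V.
$$

*Then the calibrator of Section 3.2 is well defined, and against every adversary*

$$
\mathbb E\,O_T\le A_++1,\qquad \mathbb E\,U_T\le A_-+3wT+h+1,\qquad \mathbb E\,\mathrm{Reg}_T\le2V+5wT+3h.
$$

All proofs are in the appendix.

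### 4.2 Over-confidence and Under-confidence

**Theorem 1.** *There are absolute constants $L_0,c,C>0$ such that, whenever $L_0\le L\le T^{1/3}$,*

$$
c\,\frac{T\ln L}{L}\le\mathcal U(T,L)\le C\,\frac{T\ln L}{L}.
$$

*The single grid calibrator attains the upper bound, with $\mathbb E\,\mathrm{Reg}_T=O(T\ln L/L)$.*

In this range, the product of the two errors must be at least of order $T\ln L$, whatever method is used. One might expect the same exchange rate to continue for larger budgets. It does not.

**Theorem 2.** *There are absolute constants $\epsilon_0,c,C>0$ such that, for every $\epsilon\in(0,\epsilon_0]$ and all $T\ge T_0(\epsilon)$,*

$$
T^{2/3-C\epsilon/\ln(1/\epsilon)}\le\mathcal U(T,T^{1/3+\epsilon})\le T^{2/3-c\epsilon/\ln(1/\epsilon)}.
$$

*The dual grid calibrator attains the upper bound, with $\mathbb E\,\mathrm{Reg}_T\le T^{2/3+\epsilon}$. The lower bound holds even against oblivious adversaries, whose outcomes do not depend on the reports.*

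Both calibrators use polynomially many arithmetic operations and exponentials per round. The constant $c$ in Theorem 2 is very small, and we have not optimized it.

Since $\mathcal U$ is nonincreasing in $L$, the two theorems give the following threshold.

**Corollary 1.** *For $a>0$, let $u(a)=\limsup_{T\to\infty}\ln\mathcal U(T,T^a)/\ln T$. Then $u(a)=1-a$ for $a\le1/3$, and $u(a)<2/3$ if and only if $a>1/3$. The left derivative of $u$ at $1/3$ is $-1$, and the right derivative is $0$.*

Two lemmas underlie Theorem 2. Call a step a *suffix minimum* if no later step has a smaller cell, and a *suffix maximum* if no later step has a larger cell. These are the steps whose errors can escape cancellation.

**Lemma 2.** *Let $P=(2eD/k)^k$. There are absolute constants $c_0,C_0>0$ such that, on every sequence of at most $T$ cells in $\{0,\dots,n-1\}$, the labeler has the following properties.*

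1. *At most $22DT/G+C_0T\sqrt{1+n\tau_0/T}\,e^{-c_0k}$ suffix minima are labeled DOWN.*
2. *At most $P\tau_0$ suffix maxima are labeled UP.*
3. *The suffix maxima labeled FINE carry at most $3DGP$ distinct intervals.*
4. *The intervals of all FINE steps together contain at most $DGT/\tau_0$ cells.*

The proof rests on two facts. Most suffix minima are unsteady at only a few scales. On the other hand, two suffix maxima cannot both be steady and not slow at the scale of the time between them. The factor $\ln(1/\epsilon)$ in Theorem 2 comes from the number of ways to choose the unsteady scales. The next lemma is what makes this factor unavoidable.

**Lemma 3.** *Let $J\ge23$ and $d\ge1$ be integers, and put $M=J2^J$. There is a nonempty random sequence of cells in $\{1,\dots,(9M)^d\}$, adapted to a filtration, with length at most $M^d$ and expected length at least $(M/32)^d$, that has the following property. At each step, conditionally on the information so far, all later cells are strictly larger with probability at least $4^{-d}$, and all later cells are strictly smaller with probability at least $2^{-Jd}$.*

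For comparison, an increasing run that stops at a uniformly random time among $M^d$ has a stopping probability of order $M^{-d}$ at a typical step. Lemma 3 gains a factor $J^d$ over this and loses only a constant to the power $d$.

## 5. Conclusion

In sequential calibration, the trade-off that motivates dual focal loss binds every method. Up to over-confidence $T^{1/3}$, we have determined it within constant factors. Just beyond that point, the $T^{2/3}$ barrier can be broken, and we have determined the order of the gain in the exponent. We have not determined the curve at larger budgets, including the point where the two errors are equal. The lower bound in Theorem 1 uses an adaptive adversary, and we leave its oblivious counterpart open.

## References

- Charoenphakdee, N., Vongkulbhisal, J., Chairatanakul, N., and Sugiyama, M. On focal loss for class-posterior probability estimation: A theoretical perspective. CVPR, 2021.
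- Dagan, Y., Daskalakis, C., Fishelson, M., Golowich, N., Kleinberg, R., and Okoroafor, P. Breaking the $T^{2/3}$ barrier for sequential calibration. STOC, 2025.
- Dai, E. and Fishelson, M. Explicit asymptotic bounds for sequential calibration beyond $T^{2/3}$. arXiv:2610.07623, 2026.
- Foster, D. P. A proof of calibration via Blackwell's approachability theorem. Games and Economic Behavior, 1999.
- Foster, D. P. and Hart, S. Forecast hedging and calibration. Journal of Political Economy, 2021.
- Foster, D. P. and Hart, S. "Calibeating": Beating forecasters at their own game. Theoretical Economics, 2023.
- Foster, D. P. and Vohra, R. V. Asymptotic calibration. Biometrika, 1998.
- Ghosh, A., Schaaf, T., and Gormley, M. AdaFocal: Calibration-aware adaptive focal loss. NeurIPS, 2022.
- Guo, C., Pleiss, G., Sun, Y., and Weinberger, K. Q. On calibration of modern neural networks. ICML, 2017.
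- Hu, L., Tian, K., and Yang, C. Optimal recalibration of an online predictor. arXiv:2607.19689, 2026.
- Jones, R. L., Kaufman, R., Rosenblatt, J. M., and Wierdl, M. Oscillation in ergodic theory. Ergodic Theory and Dynamical Systems, 1998.
- Kalikow, S. and Weiss, B. Fluctuations of ergodic averages. Illinois Journal of Mathematics, 1999.
- Komisarenko, V. and Kull, M. Improving calibration by relating focal loss, temperature scaling, and properness. ECAI, 2024.
- Kuleshov, V. and Ermon, S. Estimating uncertainty online against an adversary. AAAI, 2017.
- Mukhoti, J., Kulharia, V., Sanyal, A., Golodetz, S., Torr, P., and Dokania, P. Calibrating deep neural networks using focal loss. NeurIPS, 2020.
- Qiao, M. and Valiant, G. Stronger calibration lower bounds via sidestepping. STOC, 2021.
- Tao, L., Dong, M., and Xu, C. Dual focal loss for calibration. ICML, 2023.
- Wang, D.-B., Feng, L., and Zhang, M.-L. Rethinking calibration of deep neural networks: Do not be afraid of overconfidence. NeurIPS, 2021.
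- Zhang, Z. Efficient sequential calibration with $O(T^{2/3-\epsilon})$ error bound. arXiv:2607.12928, 2026.
- Narrowing the sequential calibration gap from both sides. arXiv:2612.20611, 2026.
- The exponent of sequential calibration against adaptive and oblivious adversaries. arXiv:2612.26869, 2026.
- Optimal sequential calibration. arXiv:2612.31356, 2026.

## A. Proof of Theorem 1

### A.1 Upper Bound

Under the single grid rule, balances never increase and never fall below $-1$. At most one used account ends with positive balance. Indeed, if two did, the lower one was positive when the higher one was used, and the rule would have preferred it. Lemma 1 therefore applies with

$$
A_+=h,\qquad A_-=V=(N+1)(h+1).
$$

Take $N=\lfloor L/(2\ln L)\rfloor$. Then $h+1\le L$. Both $\mathbb E\,U_T$ and $\mathbb E\,\mathrm{Reg}_T$ are $O(T/N+L^2)$, which is $O(T\ln L/L)$ because $L^3\le T$.

### A.2 Lower Bound

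Fix a calibrator with $\mathbb E\,O_T\le L$ against every adversary. For a small absolute constant $\kappa$ chosen below, put

$$
\omega=\frac{\kappa\ln L}{L},\qquad r=\lceil L^{1/4}\rceil,\qquad \ell=\lceil L/\omega\rceil,\qquad \pi_j=\frac14+\frac{j}{2r}.
$$

The adversary plays phases $j=1,\dots,r$. In phase $j$, the outcomes are independent Bernoulli$(\pi_j)$. A round of phase $j$ is *close* if $p_t\ge\pi_j-\omega$, and *far* otherwise. The phase ends after $\ell$ close rounds. The adversary *stops*, meaning that it plays $0$ from then on, once $O_t\ge10L$ or phase $r$ has ended.

Each outcome is independent of the current report. We may therefore realize the process by drawing the outcomes $\xi_{j,1},\dots,\xi_{j,\ell}$ of the close rounds in advance, and using fresh coins in far rounds. Let

$$
S_j(t)=\sum_{p\ge\pi_j-\omega}B_t(p)\le O_t.
$$

We consider four events. Limits are as $L\to\infty$, uniformly in $T\ge L^3$.

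**$E_1$: each phase $j$ that begins has $S_j>-L$ at its beginning.** In an earlier phase, a report that affects $S_j$ exceeds the outcome mean by at least $1/(2r)-\omega\ge1/(4r)$. By Hoeffding's lemma, $e^{-2S_j/r}$ is a supermartingale until phase $j$ begins or the adversary stops. Hence $\mathbb P(E_1^c)\le re^{-2L/r}\to0$.

**$E_2$: some $j$ has $\sum_{i\le\ell}(\pi_j-\xi_{j,i})\ge13L$.** Stirling's formula gives absolute constants $c_1,C_1>0$ such that

$$
\mathbb P\big(\mathrm{Bin}(\ell,\pi)\le\ell\pi-z\big)\ge c_1e^{-C_1z^2/\ell}
$$

for $\pi\in[1/4,3/4]$, large $\ell$ and $0\le z\le\ell/10$. Each $j$ thus succeeds with probability at least $c_1L^{-169C_1\kappa}$. For small $\kappa$ and large $L$, this is at least $L^{-1/8}$. By independence, $\mathbb P(E_2^c)\le e^{-L^{1/8}}\to0$.

**$E_3$: $O_t<10L$ for all $t\le T$.** An outcome $0$ never decreases $O_t$. So $E_3^c$ implies $O_T\ge10L$, and Markov's inequality gives $\mathbb P(E_3^c)\le1/10$.

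**$E_4$: the sum of $y_t-\pi_j$ over all far rounds is at least $-5\sqrt T$**, where $j$ is the phase of round $t$. This sum is a martingale with variance at most $T/4$, so $\mathbb P(E_4^c)\le1/100$.

For large $L$, all four events hold with probability at least $1/2$. Suppose they hold. If the phase in $E_2$ were completed, then $S_j$ would rise during it by at least $13L-\omega\ell\ge11L$. By $E_1$, this would contradict $E_3$. So the adversary never stops, and at least $T-r\ell$ rounds are far.

By $E_1$ and $E_3$, the close rounds of each phase contribute at most $11L$ to $\sum_t(p_t-y_t)$. Therefore

$$
U_T\ge\sum_t(y_t-p_t)\ge\omega(T-r\ell)-5\sqrt T-11rL\ge\frac{\omega T}{2}.
$$

The last inequality holds for large $L$ because $\omega T\ge T^{2/3}\ge L^2$. Thus $\mathbb E\,U_T\ge\omega T/4$. ∎

## B. Proof of Theorem 2

### B.1 Upper Bound

We bound the final balances of the dual grid rule and then apply Lemma 1.

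**Positive coarse balances.** Whenever a coarse account is used, every lower coarse account has already had a nonpositive balance at some time. This is immediate under (R1) and (R3). Under (R2), the account has been used before, so the claim follows by induction. Hence at most one used coarse account is positive throughout.

Consider a coarse account that ends positive. Look at the rounds after the last time it was nonpositive, or at all rounds if it never was. Clause (R2) leaves a balance below $-1$, so in these rounds the balance rises only through UP steps, by at most $1/n$ each. Each of these steps is a suffix maximum, since a later target in a larger cell would trigger (R1). By Lemma 2(2), the used coarse accounts have total positive balance at most $h+P\tau_0/n$.

**Negative coarse balances.** Consider a coarse account that ends below $-2$, and look at the rounds after the last time its balance was at least $-2$. Clause (R1) leaves a balance above $-1$, so in these rounds the balance falls only through DOWN steps, by at most $1/n$ each. Each of these steps is a suffix minimum, since a later target in a smaller cell would trigger (R1) or (R2). The total negative coarse balance is thus at most $2(n+1)$ plus $1/n$ times the bound in Lemma 2(1).

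**Fine balances.** These never increase and stay in $[-1,h]$. By Lemma 2(4), at most $2(N/n)DGT/\tau_0$ fine accounts are activated.

Suppose a used fine account ends positive. The step that first activated it is a suffix maximum, since a later target in a larger cell would trigger (R1). Two such accounts cannot have been first activated with the same interval $I$. If they were, the lower one would be active and positive whenever the higher one was active, so the higher one would never be used. By Lemma 2(3), there are at most $3DGP$ such accounts.

We may therefore take

$$
A_+=h+\frac{P\tau_0}{n}+3DGPh,
$$

$$
A_-=(h+2)\Big(n+1+\frac{2NDGT}{n\tau_0}\Big)+\frac Tn\Big(\frac{22D}{G}+C_0\sqrt{1+n\tau_0/T}\,e^{-c_0k}\Big).
$$

**Total movement.** UP steps raise balances by at most $T/n$ in total. The sum of $(-1-b_a)_+$ over coarse accounts starts at zero and rises only through DOWN steps, by at most $T/n$ in total. Clause (R2) lowers this sum by exactly the amount that it adds to a balance. So the total upward movement of all balances is at most $2T/n$. The net downward movement is $\sum_{a\text{ used}}(h-b_a)\le A_-$. We may thus take $V=4T/n+A_-$.

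**Parameters.** Fix a small $\beta>0$, let $g=T^\beta$, and put

$$
n=\lceil T^{1/3}g^{-2}\rceil,\qquad N=n\lceil g^3\rceil,\qquad G=g^3,\qquad k=\lceil6\ln g/c_0\rceil.
$$

Let $\tau_0$ be the power of two in $[T^{2/3}g^8,2T^{2/3}g^8)$. For small $\beta$ and large $T$, these parameters are admissible, and

$$
N=\Theta(T^{1/3}g),\qquad n\tau_0/T=\Theta(g^6),\qquad D/k=\Theta(1/\beta).
$$

The last relation gives $P\le T^{O(\beta\ln(1/\beta))}$. With $\tilde O$ hiding powers of $\ln T$, Lemma 1 yields

$$
\mathbb E\,O_T=\tilde O(PT^{1/3}g^{10}),\qquad \mathbb E\,U_T=\tilde O(T^{2/3}/g),\qquad \mathbb E\,\mathrm{Reg}_T=O(T^{2/3}g^2).
$$

Taking $\beta$ to be a small absolute multiple of $\epsilon/\ln(1/\epsilon)$ proves the upper bound and the regret bound.

### B.2 Lower Bound

Take the sequence of Lemma 3, with $J$ and $d$ chosen below. Write

$$
n=(9M)^d,\qquad \alpha=4^{-d},\qquad \alpha'=2^{-Jd},
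$$

and assume $n^2M^d\le T$. Give cell $x$ the mean $\pi(x)=1/4+x/(2n)$. For each term $x$ of the sequence, the adversary plays an *epoch* of $n^2$ independent Bernoulli$(\pi(x))$ outcomes. After the last epoch it keeps the last mean. This adversary is oblivious. Let $\pi_t$ be the mean in round $t$.

**Errors that are created.** Condition on the whole cell sequence, the earlier rounds and $p_t$. Let $\Delta_t^+$ and $\Delta_t^-$ be the expected increments of $B(p_t)_+$ and $B(p_t)_-$ in round $t$. They depend only on $p_t$, $\pi_t$ and $B_{t-1}(p_t)$, and they satisfy $\Delta_t^+-\Delta_t^-=p_t-\pi_t$.

Put $W_t=\max(\Delta_t^+,\Delta_t^-)$ and $W=\sum_tW_t$. By Jensen's inequality, $W_t=\Delta_t^+\ge0$ when $p_t\ge\pi_t$, and $W_t=\Delta_t^-\ge0$ when $p_t\le\pi_t$.

The expected increment of $|B(p_t)|$ is $2W_t-|p_t-\pi_t|$. Summing over rounds gives

$$
\mathbb E\sum_t|p_t-\pi_t|\le2\,\mathbb EW. \tag{1}
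$$

In the same way, for any interval $A$ and any time $\sigma\le T$ determined by the cell sequence,

$$
\mathbb E\sum_{p\in A}|B_\sigma(p)|\le2\,\mathbb E\sum_tW_t\mathbf 1\{p_t\in A\}. \tag{2}
$$

**Errors that survive.** For each $p$, the times $t$ with $p\le\min_{u\ge t}\pi_u$ form a final segment. The increments of $B(p)_-$ over this segment sum to at most $B_T(p)_-$. Hence

$$
\mathbb E\,U_T\ge\mathbb E\sum_tW_t\mathbf 1\Big\{p_t\le\min_{u\ge t}\pi_u\Big\}\ge\alpha\,\mathbb E\sum_tW_t\mathbf 1\{p_t\le\pi_t\}.
$$

The second inequality uses Lemma 3. Given the information at the current step of the cell sequence, the play so far is independent of the later cells. After the last epoch, the mean no longer changes. The symmetric argument applies to $O_T$, so

$$
\mathbb E\,U_T/\alpha+\mathbb E\,O_T/\alpha'\ge\mathbb EW. \tag{3}
$$

**Each visited cell creates error.** The intervals $A_x=\{p:|p-\pi(x)|<1/(4n)\}$ are disjoint. Condition on the cell sequence, and consider the first epoch at a visited cell $x$.

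The sum $H=\sum(\pi_t-y_t)$ over this epoch has variance $v\ge3n^2/16$ and fourth moment at most $3v^2+v\le4v^2$. Hölder's inequality gives $\mathbb E|H|\ge\sqrt v/2\ge n/5$.

Call a round *near* if $p_t\in A_x$, and *far* otherwise. Then

$$
H=\sum_{\rm near}(p_t-y_t)+\sum_{\rm near}(\pi_t-p_t)+H',\qquad H'=\sum_{\rm far}(\pi_t-y_t).
$$

The absolute value of the first sum is at most the value of $\sum_{p\in A_x}|B(p)|$ at the start of the epoch plus its value at the end. The last term is a martingale, so

$$
\mathbb E H'^2\le\tfrac14\,\mathbb E\,\#\{\text{far rounds}\}\le n\,\mathbb E\sum_{\rm far}|p_t-\pi_t|.
$$

We also have $|H'|\le n/10+5H'^2/(2n)$.

Let $K$ be the number of distinct visited cells. Sum these bounds over the visited cells, take expectations, and apply (1) and (2). This gives

$$
\frac n{10}\,\mathbb EK\le4\,\mathbb EW+\frac52\,\mathbb E\sum_t|p_t-\pi_t|\le9\,\mathbb EW.
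$$

Steps that are followed only by strictly larger cells occupy distinct cells. So Lemma 3 gives $\mathbb EK\ge\alpha(M/32)^d$. Together with (3), we obtain

$$
4^d\,\mathbb E\,U_T+2^{Jd}\,\mathbb E\,O_T\ge\frac1{90}\Big(\frac{M^2}{15}\Big)^d. \tag{4}
$$

**Parameters.** Take $J=\lfloor\log_2(1/\epsilon)/(12\epsilon)\rfloor$, and let $d$ be the largest integer with $(81M^3)^d\le T$. Then $T^{1/3}\le(5M)^{d+1}$. Since $5M\le4^J$, for small $\epsilon$ we have

$$
(5M)^{3\epsilon}\le\epsilon^{-1/2}\le J/150.
$$

If $\mathbb E\,O_T\le T^{1/3+\epsilon}$, then, using $2^J=M/J$,

$$
2^{Jd}\,\mathbb E\,O_T\le(5M)^2\Big(\frac{5M^2(5M)^{3\epsilon}}{J}\Big)^d\le(5M)^2\Big(\frac{M^2}{30}\Big)^d.
$$

For large $T$, this is at most half the right side of (4). Hence

$$
\mathbb E\,U_T\ge\frac1{180}\Big(\frac{M^2}{60}\Big)^d\ge\frac{T^{2/3}\,1500^{-d}}{4500M^2}.
$$

Finally, $2^{3Jd}\le T$ and $1500<2^{11}$, so $\mathbb E\,U_T\ge T^{2/3-4/J}$ for large $T$. Since $4/J=O(\epsilon/\ln(1/\epsilon))$, the proof is complete. ∎

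## C. Proof of Lemma 1

Fix the history. Suppose $y\sim\mathrm{Bernoulli}(\pi)$, and let $\theta$ be the smallest target with $\theta\ge\pi$. Since $0\le\theta-\pi\le w$, Hoeffding's lemma gives

$$
\mathbb Ee^{8w(\theta-y-2w)}\le1,\qquad \mathbb Ee^{8w(y-\theta-w)}\le1.
$$

The variable $(\theta-y)^2-(q_t-y)^2$ has mean at most $w^2$ and range at most $2$. So the expected factor multiplying $e^{wX}$ is at most $\exp(w^2/2+w^3-w^2)\le1$.

Thus, for every $\pi$, some target does not increase $\Phi$ in expectation. By the minimax theorem, one distribution over targets does so for both outcomes. The calibrator is therefore well defined, and $\mathbb E\Phi\le2N+4$ at the end.

Let $\mathcal E=(Y-h)_++\sum_a(Z_a-h)_+$. Since $(z-h)_+\le e^{8w(z-h)}/(8w)$ and $e^{-8wh}=N^{-8}$, we have

$$
\mathbb E\,\mathcal E\le(2N+4)N^{-7}/8\le1.
$$

If $v_a\ge2w$, the sum of $p_t-y_t$ over the rounds of account $a$ equals $b_a-h+Z_a$. Otherwise the reports of this account are $0$, and the sum is nonpositive. Merging accounts with equal reports cannot increase the total positive part. Hence

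$$
O_T\le\sum_{a\text{ used}}(b_a)_++\sum_a(Z_a-h)_+,
$$

which gives the first bound. Next, $p_t\ge v_{a_t}-2w$, so

$$
U_T-O_T=\sum_t(y_t-p_t)\le Y+3wT+\sum_{a\text{ used}}(h-b_a).
$$

Adding the last two displays gives $U_T\le A_-+3wT+h+\mathcal E$, which gives the second bound.

For the third, note that $(p_t-y_t)^2\le(\theta_t-y_t)^2+2|p_t-\theta_t|$. Therefore $\mathrm{Reg}_T\le X+5wT+2V$. By Jensen's inequality, $\mathbb EX\le N\ln(2N+4)\le3h$. ∎

## D. Proof of Lemma 2

### D.1 Suffix Maxima and Fine Intervals

**Claim.** *Let $s<s'$ satisfy $x_{s'}\le x_s$ and $2^j\le s'-s<2^{j+1}$ for a scale $j$. If $s'$ is steady and not slow at scale $j$, then $s$ is unsteady at scale $j$.*

Put $\tau=s'-s$ and $\Delta=x_s-x_{s'}\ge0$. Let $f$ be the minimum of $F_{s'}$ on $[2^j,2^{j+3}]$. The hypotheses give $11\rho<F_{s'}(2^j)\le1.1f$, so $\rho<f/10$. On this range, therefore,

$$
0.9fu\le m_{s'}(u)\le(1.1f-\rho)u.
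$$

In particular, $m_{s'}(4\tau)\ge m_{s'}(2\tau)>m_{s'}(\tau)$. So the minima that define $m_{s'}(2\tau)$ and $m_{s'}(4\tau)$ are attained before step $s$. It follows that

$$
m_s(\tau)=m_{s'}(2\tau)+\Delta,\qquad m_s(3\tau)=m_{s'}(4\tau)+\Delta.
$$

Consequently,

$$
\frac{F_s(\tau)}{F_s(3\tau)}\ge\frac{3(1.8f\tau+\Delta)}{4.4f\tau+\Delta}\ge\frac{5.4}{4.4}>1.1,
$$

which proves the claim.

Group the suffix maxima that are not labeled DOWN by their level $j^*$ and their set $\mathcal J$ of unsteady scales. For UP steps, put $j^*=j_0-1$. Always $|\mathcal J|\le k$. By the claim, if two steps of one group are at a distance in $[2^j,2^{j+1})$ with $j>j^*$, then $j\in\mathcal J$.

Each group can be covered by $2^{|\mathcal J|}$ intervals of $2^{j^*+1}$ consecutive integers. To see this, start with one interval of length $2^{D+1}$, and process $j=D,\dots,j^*+1$ in turn. If $j\in\mathcal J$, halve each interval. If $j\notin\mathcal J$, the points of the group in each interval have diameter less than $2^j$, so they fit in a single interval of length $2^j$.

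Since $\sum_{i\le k}\binom Di2^i\le P$, all groups of one level are covered by at most $P$ such intervals. For UP steps these intervals have length $\tau_0$, which proves part 2.

At level $j$, each covering interval meets at most three of the step intervals $Q$ that define the boxes. Each $Q$ has at most $G$ boxes that contain at least $2^j/G$ points. Summing over levels proves part 3.

At scale $j$, at most $GT/2^j$ boxes contain that many points, and each spans $2^j/\tau_0$ cells. Summing over scales proves part 4.

### D.2 Suffix Minima in Sparse Boxes

Consider the suffix minima of level $j$ that are labeled DOWN in case 3 of the labeler. Fix a step interval $Q$ of scale $j$, and let $s$ be the last of them in $Q$. All the others in $Q$ have cells in $[x_s-m_s(2^j),x_s]$.

Since $m_s(2^j)\le10\cdot2^{j-j_0}$, these steps lie in at most $11$ boxes. Each box holds fewer than $2^j/G$ of them. There are at most $2T/2^j$ intervals $Q$ and at most $D$ levels. This gives the term $22DT/G$ in part 1.

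### D.3 Suffix Minima with Many Unsteady Scales

Let $t\le T$ be the number of steps. Define the lower envelope $\underline x(u)=\min_{u\le v\le t}x_v$ for $u\le t$, and put $\underline x(u)=x_t$ for $u>t$. Let

$$
\mu(u)=\underline x(u)-\underline x(u-1)+\rho.
$$

Then $\mu\ge\rho$ and $\sum_u(\mu(u)-\rho)\le n$. Write $\mu_Q$ for the average of $\mu$ on an integer interval $Q$. If $s$ is a suffix minimum, then $m_s(\tau)=\underline x(s)-\underline x(s-\tau)$, so

$$
F_s(\tau)=\mu_{(s-\tau,s]}. \tag{5}
$$

Thus all suffix minima see averages of one fixed function.

**Flat intervals.** Call an interval $Q$ of length divisible by $2^{12}$ *flat* if each of its $2^{12}$ equal parts $Q'$ satisfies $|\mu_{Q'}/\mu_Q-1|\le1/50$. Averaging over the parts gives

$$
\operatorname{avg}\sqrt{\mu_{Q'}/\mu_Q}=1-\tfrac12\operatorname{avg}\Big(\sqrt{\mu_{Q'}/\mu_Q}-1\Big)^2. \tag{6}
$$

This is always at most $1$. If $Q$ is not flat, it is at most $e^{-\gamma}$, where $\gamma=10^{-8}$.

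Suppose a flat interval $Q$ of length $2^{j+4}$ contains $(s-2^{j+3},s]$, where $s$ is a suffix minimum. For $\tau\in[2^j,2^{j+3}]$, the window $(s-\tau,s]$ cuts at most two parts of $Q$, and their total length is at most $\tau/128$. By (5),

$$
0.98\cdot\tfrac{127}{128}\le F_s(\tau)/\mu_Q\le1.02\cdot\tfrac{129}{128}.
$$

The ratio of these bounds is below $1.1$, so $s$ is steady at scale $j$.

**A random grid.** Choose $r$ uniformly from $\{0,\dots,11\}$. Let $\Lambda$ be the least number of the form $2^{r+12i}$, $i\ge0$, that is at least $16T$. Then $\Lambda<2^{16}T$. Choose a uniform shift modulo $\Lambda$. For each length $2^{r+12i}\le\Lambda$, partition the integers into intervals of that length, using this common shift. These partitions are nested.

For a grid interval $Q$ and $s\in Q$, let $\nu_Q(s)$ count the grid intervals contained in $Q$ that contain $s$, have $i\ge1$, and are not flat. We claim that

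$$
\frac1{|Q|}\sum_{s\in Q}e^{\gamma\nu_Q(s)}\le\sqrt{\mu_Q/\rho}.
$$

For $i=0$, this follows from $\mu\ge\rho$. The inductive step is (6).

Write $\nu(s)=\nu_Q(s)$ for the interval $Q$ of length $\Lambda$ that contains $s$. At most two such intervals meet $[1,T]$, and each has $\mu_Q\le\rho+n/T$. Hence, for every choice of grid,

$$
\sum_{s=1}^Te^{\gamma\nu(s)}\le2^{17}T\sqrt{1+n\tau_0/T}. \tag{7}
$$

Now let $s$ be a suffix minimum that is unsteady at scale $j$. With probability $1/12$, the number $2^{j+4}$ is a grid length, and then $i\ge1$ because $j\ge8$. Given this, the grid interval of that length containing $s$ contains $(s-2^{j+3},s]$ with probability at least $1/2$. In that case it is not flat.

So if $s$ is unsteady at more than $k$ scales, then $\mathbb E\nu(s)\ge k/24$. Jensen's inequality gives $\mathbb Ee^{\gamma\nu(s)}\ge e^{\gamma k/24}$. Taking expectations in (7) bounds the number of such steps and completes part 1, with $C_0=2^{17}$ and $c_0=\gamma/24$. ∎

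## E. Proof of Lemma 3

**The case $d=1$.** The sequence consists of up to $2^J$ independent *launches*. Launch $l$ has anchor $z_l=2^J+8Jl$ and starts in stage $0$.

In stage $i\in\{0,\dots,J-1\}$, draw $u$ uniformly from $\{1,\dots,2^{i+1}\}$ and visit, in increasing order, the cells

$$
z_l-2^{i+1}+v,\qquad v=1,\dots,\min(u,2^i).
$$

If $u>2^i$, the launch ends and the next one begins. If $u\le2^i$, the launch *passes* to the next stage, whose cells are all lower. Passing stage $J-1$ ends the whole sequence. All cells lie in $[1,9M]$.

At visit $v$ of stage $i$, the available information consists of the earlier draws and the fact that $u\ge v$.

With probability at least $2^{-i-1}$, we have $u=v$. The launch then passes all remaining stages with probability $2^{-(J-1-i)}$. So all later cells are strictly smaller with probability at least $2^{-J}$.

With probability at least $1/2$, we have $u>2^i$, and the rest of the launch only rises. Launch $l+r$ can visit a cell at or below the current one only by reaching a stage $i'$ with $2^{i'+1}>8Jr$. This has probability less than $1/(4Jr)$. Since $\sum_{1\le r<2^J}1/r\le J$, all later cells are strictly larger with probability at least $\frac12\cdot\frac34\ge\frac14$.

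A launch reaches stage $i$ with probability $2^{-i}$. Its length therefore has mean at least $J/2$ and second moment at most $\sum_{i<J}2^{-i}4^{i+1}\le4\cdot2^J$. Draw the first $2^{J-1}$ launches in advance. Their total length has mean at least $M/4$ and variance at most $2\cdot4^J$. By Chebyshev's inequality, it is below $M/8$ with probability at most $128/J^2\le1/4$. The probability that one of these launches ends the sequence is at most $1/2$. So the sequence has length at least $M/8$ with probability at least $1/4$.

Truncate the sequence after $M$ visits. This can only increase the two conditional probabilities, and it leaves an expected length of at least $M/32$.

**The case $d>1$.** Divide $\{1,\dots,(9M)^d\}$ into $9M$ consecutive blocks. Draw a sequence of depth $1$, and replace each visit to a cell $x$ by an independent sequence of depth $d-1$ inside block $x$. The maximum lengths multiply, and so do the expected lengths.

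At any visit, $d$ copies of the depth-one sequence are in progress, and their continuations are conditionally independent. If each continues only to strictly larger cells, then all later cells are strictly larger. The same holds for strictly smaller cells. The two conditional probabilities are therefore at least $4^{-d}$ and $2^{-Jd}$. ∎
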